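# Sublinear-Time Nonconvex Optimization for Misspecified Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract**

Efficient algorithms for $s$-sparse phase retrieval in $\mathbb R^p$ use about $s^2\log p$ Gaussian samples, and so spend time $s^2p\log p$ merely reading the design matrix. We ask how much of this matrix has to be read. For any unknown link function under which the response is correlated with the squared index, we show that a variant of thresholded Wirtinger flow reaches error $\delta$ in time $\mathcal O(sp/\delta^2)$. We also prove that, in the worst case, every algorithm must read this many entries, whatever its running time. The gap between efficient and unrestricted estimators therefore vanishes when data are counted in entries rather than in samples. Without the correlation condition, a polynomial gap persists for nonadaptive low-degree tests.

## 1 Introduction

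We study the running time of sparse phase retrieval when the link function is unknown. The data are $n$ independent copies of $(Y,\boldsymbol X)$, where

$$\boldsymbol X\sim N(0,\mathbf I_p),\qquad Z=\boldsymbol X^\top\boldsymbol\beta^*,\qquad Y=h(Z,\epsilon).\tag{1.1}$$

Here $\boldsymbol\beta^*$ is a unit vector with at most $s$ nonzero entries, and the noise $\epsilon$ is independent of $\boldsymbol X$. Following Neykov et al. (2016) and Yang et al. (2017), the one structural requirement on $h$ is

$$\rho=\mathrm{Cov}(Y,Z^2)\neq0.\tag{1.2}$$

The classical model $Y=Z^2+\epsilon$ is a special case.

Yang et al. (2017) apply thresholded Wirtinger flow (TWF) to the variance loss $\mathrm{Var}[Y-(\boldsymbol X^\top\boldsymbol\beta)^2]$. They obtain the optimal statistical rate once $n$ is of order $s^2\log p$. Exhaustive search needs only $s\log p$ samples, and the extra factor $s$ is believed to be unavoidable in polynomial time when $s\ll\sqrt p$.

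The same factor enters the running time. The design matrix has $s^2p\log p$ entries, and TWF reads all of them. So does every other efficient method for this problem that we know of, even for the classical model. Does an algorithm that needs $s$ times more *samples* also need $s$ times more *data*?

It does not, and the reason lies in misspecification itself. If most columns of the design are ignored, their contribution to $Z$ becomes part of the noise. This destroys the classical model, but it preserves (1.1) and (1.2). We can therefore solve a sequence of misspecified problems, starting with many rows and few columns and ending with few rows and all columns. Each of them involves about $sp$ entries.

**Major Contributions.** Suppose that $\rho$ is a constant and that $p\ge s^{1+\gamma}$ for some $\gamma>0$.

- We give an algorithm that reaches error $\delta$ for every $s$-sparse signal. It takes time $\mathcal O(sp/\delta^2)$ if $n\gtrsim(s^{2+\nu}+s/\delta^2)\log p$ for any fixed $\nu>0$. With the usual sample size $(s^2+s/\delta^2)\log p$, it takes an additional $\mathcal O(sp\log\log s)$.
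- We prove that every adaptive algorithm must read $\Omega(sp/\delta^2)$ entries. Hence the optimal running time is $\Theta(sp/\delta^2)$, with no logarithmic factor and no hardness assumption.
- We show that a pattern of entries chosen in advance suffices, at a logarithmic cost.
- For a phaseless link such that no function of $Y$ satisfies (1.2), we show that nonadaptive low-degree tests need $s^{3-o(1)}p$ entries when $p\geq s^2$, whereas exhaustive search needs $\mathcal O(sp\log p)$.

**Related Work.** Fast algorithms for the classical sparse model include those of Cai et al. (2016), Jagatap and Hegde (2019) and Cai et al. (2023). Wu and Rebeschini (2021) and Xu et al. (2025) lower the sample size for signals with dominant entries, and the former also start from a single coordinate, as we do. Neykov et al. (2016) and Tan (2017) treat unknown links through sparse PCA. When the nonzero entries of the signal have equal size, all of these guarantees require reading order $s^2p\log p$ entries or more. For evidence that $s^2$ samples are needed, see Brennan and Bresler (2020) and Chen et al. (2026). Sublinear decoding is possible with specially designed measurements (Li and Nakos, 2017), but here the design is Gaussian and is not ours to choose.

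Paying for individual entries is the model of learning with limited attribute observation (Cesa-Bianchi et al., 2011). For sparse linear regression under more general designs, Murata and Suzuki (2018) use $\widetilde{\mathcal O}(s^2p+sp/\delta^2)$ entries.

The closest work in spirit concerns a planted clique of size $k$ among $n$ vertices. Mardia et al. (2020) find a few clique vertices in a random subsample and then complete the clique, in time $\widetilde{\mathcal O}(n^3/k^3+n)$. In that problem the gap survives. About $n^2/k^2$ queries suffice for detection, while nonadaptive low-degree tests need about $n^3/k^3$ (Mardia et al., 2024). Our initialization borrows this subsampling idea, and the proof of Theorem 4.2 borrows the conditioning step of the latter paper. Completing the signal in one step would cost $s^2p$ in our problem, so the saving depends on growing the support gradually.

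Three other ingredients have precedents. Discarding coordinates sequentially goes back to Haupt et al. (2011) and Malloy and Nowak (2014), and our adaptive lower bound uses a change of measure as in Castro (2014). Our random column priorities resemble precision sampling (Andoni et al., 2011). Keeping the rows with extreme covariates is used in subdata selection (Wang et al., 2019).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{dist}(\boldsymbol u,\boldsymbol v)=\min_\pm\|\boldsymbol u\pm\boldsymbol v\|$. The vector $\boldsymbol v_J$ is $\boldsymbol v$ with its entries outside $J$ set to zero, and $S=\mathrm{supp}(\boldsymbol\beta^*)$. The Hermite polynomials are $\mathrm{He}_l$. Constants hidden in $\lesssim$ and $\mathcal O(\cdot)$ depend at most on $\gamma$.

The *cost* of an algorithm is its running time on a real RAM with random access to the data. Reading a response or a design entry costs one unit, as does drawing a uniform random number or performing an elementary operation.

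## 2 Wirtinger Flow on a Partially Read Design

The algorithm is given $s$, a target accuracy $\delta$, and a number $\rho_0\in(0,1]$ with $\rho_0\le|\rho|$. It needs neither $h$ nor the sign $\varsigma$ of $\rho$.

### 2.1 Motivation

Propositions 2.1 and 2.2 of Yang et al. (2017) state that

$$\mathbf M:=\mathbb E[Y(\boldsymbol X\boldsymbol X^\top-\mathbf I_p)]=\rho\,\boldsymbol\beta^*\boldsymbol\beta^{*\top},\tag{2.1}$$

and that for $\rho>0$ the minimizers of the variance loss are $\pm\sqrt{\rho/2}\,\boldsymbol\beta^*$. We start from the observation that this minimization commutes with deleting columns.

**Proposition 2.1.** *If $\boldsymbol\beta_J^*\ne0$, then $(Y,\boldsymbol X_J)$ follows a model of the form (1.1), with signal $\boldsymbol\beta^*_J/\|\boldsymbol\beta^*_J\|$ and with $\rho$ replaced by $\rho\|\boldsymbol\beta_J^*\|^2$. If $\rho>0$, the minimizers of the variance loss over vectors supported on $J$ are $\pm\sqrt{\rho/2}\,\boldsymbol\beta_J^*$.*

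*Proof.* The term $\boldsymbol X^\top\boldsymbol\beta^*_{J^c}$ is independent of $\boldsymbol X_J$, so it can be merged with $\epsilon$. The new covariance follows from (2.1). Now apply the quoted result to the smaller model. □

The variance loss has gradient $8\|\boldsymbol\beta\|^2\boldsymbol\beta-4\mathbf M\boldsymbol\beta$. Thus TWF admits a new coordinate $j$ when its estimate of $(\mathbf M\boldsymbol\beta)_j$ is large.

Consider a signal with entries $\pm s^{-1/2}$, and suppose that we have solved the problem on a random fraction $q$ of the columns. For the normalized solution $\boldsymbol v$, the nonzero entries of $\mathbf M\boldsymbol v$ have size about $\sqrt{q/s}$, so $s/q$ rows detect them. Extending the solution to a fraction $2q$ of the columns then costs

$$(s/q)\text{ rows}\times 2qp\text{ columns}=2sp,$$

whatever the value of $q$. As $q$ doubles from $1/s$ to $1$, these rectangles form a staircase.

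Carried out directly, this plan loses a factor $\log p$ to union bounds and a factor $\log s$ to the number of steps. We remove the first by abandoning unpromising columns early. For the second, note that $\boldsymbol X^\top\boldsymbol v$ is cheap to compute because $\boldsymbol v$ is sparse. We can inspect many rows and continue reading only those with $|\boldsymbol X^\top\boldsymbol v|\ge t$. Each is worth about $t^2$ ordinary rows, and we can afford $t^2\asymp\log s$.

### 2.2 Staircase Wirtinger Flow

The iterates estimate restrictions of

$$\boldsymbol b=\sqrt{|\rho|/\rho_0}\;\boldsymbol\beta^*,\qquad\text{which satisfies }\|\boldsymbol b\|\ge1.$$

For a unit vector $\boldsymbol v$, put $G=\boldsymbol X^\top\boldsymbol v$ and define

$$D_j=\frac{Y(X_j^2-1)}{\rho_0},\qquad F_j=\frac{Y(GX_j-v_j)}{\rho_0},\qquad F^t_j=\frac{Y\,\mathrm{sign}(G)X_j}{\rho_0t}.$$

The statistic $F^t$ is evaluated only on rows with $|G|\ge t$, and other rows are skipped. We assign the variance bound $\sigma^2=C_0/\rho_0^2$ to $D$ and $F$, and $\sigma^2=C_0/(\rho_0t)^2$ to $F^t$. The absolute constants $C_0$ and $c_0$ come from Proposition 3.2.

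We use two subroutines. Each takes a column set $J$, a statistic $\xi$ and a level $\tau$. Each draws $R=\lceil5\log_2p\rceil$ blocks of $B=\lceil1024\sigma^2/\tau^2\rceil$ fresh rows.

- $\mathrm{Med}(J,\xi,\tau)$ returns the vector supported on $J$ whose $j$-th entry is the median of the $R$ block means of $\xi_j$.
- $\mathrm{Screen}(J,\xi,\tau)$ processes the blocks in order. A block gives column $j$ the vote $+1$ if the block mean of $\xi_j$ has magnitude at least $\tau/2$, and $-1$ otherwise. Once its total vote is negative, the column is dropped and is no longer read. The surviving columns are returned.

Let $q_{\min}$ be the power of two in $(\frac1{8s},\frac1{4s}]$, and let $\mathcal Q=\{q_{\min},2q_{\min},\dots,1\}$. Draw independent uniform variables $U_1,\dots,U_p$ on $[0,1]$. For $q\in\mathcal Q$ put

$$J_q=\{j:U_j\le Aq\},\qquad \ell_q=\log\omega+\frac\gamma4\log\frac q{q_{\min}},$$

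where $A=5000$. The parameter $\omega\ge1$ controls how many rows we may skip.

The initialization in §2.3 provides a scale $\hat q\in\mathcal Q$ and an iterate $\hat{\boldsymbol b}$. For the current iterate we always write

$$T=\mathrm{supp}(\hat{\boldsymbol b}),\qquad m=\|\hat{\boldsymbol b}\|^2,\qquad\boldsymbol v=\hat{\boldsymbol b}/\sqrt m.$$

For $q=2\hat q,4\hat q,\dots,1$, *stage $q$* sets $t^2=\min\{\ell_q,\,c_0\rho_0/(4m)\}$. It takes $\xi=F^t$ if $t\ge1$ and $\xi=F$ otherwise, and computes

$$T'=T\cup\mathrm{Screen}\Big(J_q\setminus T,\ \xi,\ \tfrac18\sqrt{m/s}\Big),\tag{2.2}$$

$$\boldsymbol u=\mathrm{Med}\Big(T',\ F,\ \tfrac1{384}\sqrt{m/s}\Big),\qquad\hat{\boldsymbol b}\leftarrow\boldsymbol u/\sqrt{|\boldsymbol v^\top\boldsymbol u|}.\tag{2.3}$$

Step (2.2) thresholds the gradient. Step (2.3) is a rescaled gradient step on $T'$, since the step size $1/(8\|\boldsymbol\beta\|^2)$ maps $\boldsymbol\beta$ to a multiple of $\mathbf M\boldsymbol\beta$.

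The *final step* sets $\tau=\frac\delta6\sqrt{m/s}$ and computes

$$\widehat T=\mathrm{Screen}([p],F,\tau),\qquad\boldsymbol u=\mathrm{Med}(\widehat T,F,\tau),\qquad\widehat{\boldsymbol\beta}=\boldsymbol u/\|\boldsymbol u\|.\tag{2.4}$$

### 2.3 Initialization via Subsampled Diagonal Thresholding

For each $q\in\mathcal Q$, run $\mathrm{Screen}(J_q,D,q)$. This searches many columns for large entries and few columns for small ones. Let $\hat q$ be the largest scale with a nonempty output, and pick $j_0$ from that output. Compute $\boldsymbol u=\mathrm{Med}(\{j_0\},D,\hat q/4)$ and set $\hat{\boldsymbol b}=\sqrt{|u_{j_0}|}\,\boldsymbol e_{j_0}$.

The algorithm aborts if any step is undefined, if the rows run out, or if its cost reaches a prescribed budget.

## 3 Statistical and Computational Guarantees

**Assumption 3.1.** *We have $\mathbb EY^4\le1$ and $|\rho|\ge\rho_0$, where $\rho_0\in(0,1]$. Moreover, $s\ge2$ and $p\ge s^{1+\gamma}$ for some $\gamma\in(0,1]$.*

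After rescaling, this covers the sub-exponential responses of Yang et al. (2017).

Let $H=\{j:b_j^2\ge1/(4s)\}$. We call a nonzero iterate *faithful* if, after a global change of sign,

$$|b_j|\ge\frac1{192\sqrt s}\quad\text{and}\quad\frac12\le\frac{\hat b_j}{b_j}\le2\qquad\text{for all }j\in T.$$

A faithful iterate may be almost orthogonal to $\boldsymbol\beta^*$. It only has to be roughly correct on its own support.

**Lemma 3.1.** *Under Assumption 3.1, with probability at least $0.98$, the initial iterate is faithful, $\|\boldsymbol b_T\|^2\ge\hat q/4$, and*

$$\|\boldsymbol b_{H\cap J_q}\|^2\ge q/4\qquad\text{for all }q\in\mathcal Q\text{ with }q\ge\hat q.\tag{3.1}$$

*The initialization uses $\mathcal O(s^2\log p/\rho_0^2)$ rows and has expected cost $\mathcal O(sp/\rho_0^2)$.*

Property (3.1) says that every later stage has enough signal to find, whatever the magnitudes of the entries of $\boldsymbol\beta^*$. Our main result is the following.

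**Theorem 3.1.** *Suppose that Assumption 3.1 holds, and let $\delta\in(0,1]$ and $\omega\in[1,s^{\gamma/4}]$. There is a constant $C$, depending only on $\gamma$, with the following property. If*

$$n\ge\frac C{\rho_0^2}\Big(\omega s^2+\frac s{\delta^2}\Big)\log p,\tag{3.2}$$

*then the algorithm of §2, run with the cost budget*

$$\frac{C\,sp}{\rho_0^2}\bigg[\frac1{\delta^2}+\log\frac1{\rho_0}+\log\Big(1+\frac{\log s}{\log(e\omega)}\Big)\bigg],\tag{3.3}$$

*satisfies $\mathrm{supp}(\widehat{\boldsymbol\beta})\subseteq S$ and $\mathrm{dist}(\widehat{\boldsymbol\beta},\boldsymbol\beta^*)\le\delta$ with probability at least $0.9$.*

Let $\rho_0$ be a constant. For $\omega=s^\nu$ with a small fixed $\nu>0$, the cost is $\mathcal O(sp/\delta^2)$. At constant accuracy this improves on the earlier running times by a factor $s\log p$. For $\omega=1$, the cost is $\mathcal O(sp[\delta^{-2}+\log\log(3s)])$. In particular, for $n\gtrsim s^2\log p$ the optimal rate $\sqrt{s\log p/n}$ is attained at cost $\mathcal O(np/\log p)$, which is of smaller order than one pass over the data.

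*Proof Sketch of Theorem 3.1.* The iterates remain faithful. At stage $q$ we have $\mathbb E(q/m)\lesssim1$, since each stage usually captures half of the mass in (3.1) and no coordinate is ever removed. Stage $q$ therefore costs about $sp/(\rho_0^2\max\{1,t^2\})$, and summing gives (3.3). The full proof is in §A.2.

The delicate point is the selection of rows. Conditioning on $|G|\ge t$ invalidates (2.1) and brings in higher Hermite coefficients of the unknown link, which could cancel the signal. The next proposition shows that they do not while the overlap is small.

**Proposition 3.2.** *There are absolute constants $c_0\in(0,1/4]$ and $C_0\ge18$ such that the following holds under Assumption 3.1, for every unit vector $\boldsymbol v$.*

*(i) We have $\mathbb ED_j=\varsigma b_j^2$ and $\mathbb EF_j=\varsigma(\boldsymbol b^\top\boldsymbol v)b_j$. Both variances are at most $C_0/\rho_0^2$.*

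*(ii) Let $t\ge1$ and $(\boldsymbol b^\top\boldsymbol v)^2t^2\le c_0\rho_0$. There is $\kappa$ with $\frac12|\boldsymbol b^\top\boldsymbol v|\le|\kappa|\le3|\boldsymbol b^\top\boldsymbol v|$ such that, for all $j\notin\mathrm{supp}(\boldsymbol v)$,*

$$\mathbb E\big[F_j^t\,\big|\,|G|\ge t\big]=\kappa b_j,\qquad\mathbb E\big[(F_j^t)^2\,\big|\,|G|\ge t\big]\le C_0/(\rho_0t)^2.$$

Adaptivity accounts only for logarithmic factors. The staircase itself can be fixed before any data are collected.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds, that $\delta\in(0,1]$, and that (3.2) holds with $\omega=1$. There is an algorithm that chooses its entries without seeing the data, achieves the conclusion of Theorem 3.1, and has cost*

$$\mathcal O\big(\rho_0^{-2}\,sp\log p\cdot[\delta^{-2}+\log s]\big).$$

## 4 Lower Bounds

### 4.1 Optimality of the Running Time

**Theorem 4.1.** *Let $s\ge2$, $p\ge10s$ and $\rho_0,\delta\in(0,1/4]$. There is a link, even in $Z$, with $|Y|=1$ and $\rho=\rho_0$, for which the following holds for every $n$. Suppose that an algorithm knows the link, sees all responses, and adaptively reads at most $N$ design entries. If it achieves $\mathrm{dist}(\widehat{\boldsymbol\beta},\boldsymbol\beta^*)\le\delta$ with probability at least $2/3$ for every $s$-sparse unit vector $\boldsymbol\beta^*$, then*

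$$N\ge\frac{c\,sp}{\rho_0^2\delta^2}.$$

*If the entries are chosen without seeing the data, then $N\ge c\,sp\log(p/s)/(\rho_0\delta)^2$. Here $c>0$ is an absolute constant.*

For $\omega=s^\nu$, Theorem 3.1 is thus optimal for every constant $\rho_0\le1/4$. Its dependence on $\rho_0$ is also optimal when $\delta^{-2}\ge\log(1/\rho_0)$. Theorem 3.2 is optimal among nonadaptive algorithms when $\delta^{-2}\ge\log s$.

### 4.2 The Role of the Moment Condition

Now fix a link such that, for some $k\ge3$,

$$\mathbb E[\mathrm{He}_l(Z)\mid Y]=0\qquad\text{for }1\le l<k.\tag{4.1}$$

In the terminology of Damian et al. (2024), its generative exponent is at least $k$. Under $\mathbb P_1$, let the data follow (1.1) with $\boldsymbol\beta^*=\boldsymbol 1_S/\sqrt s$ for a uniformly random $s$-subset $S$. Under $\mathbb P_0$, let the responses have the same law but be independent of the design.

If $Y$ is not independent of $Z$, then $\mathcal O(sp\log p)$ entries suffice to distinguish these laws. Indeed, take a bounded function $g(y,z)$ whose mean is larger under the joint law of $(Y,Z)$ than under the product law. Maximize the average of $g(Y,\boldsymbol X^\top\boldsymbol 1_S/\sqrt s)$ over $S$, using $\mathcal O(s\log p)$ complete rows. Hoeffding's inequality and a union bound show that this test succeeds.

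Low-degree polynomials, a standard proxy for efficient algorithms, need many more entries.

**Theorem 4.2.** *Assume (4.1), fix $\nu\in(0,1)$, and let $s\to\infty$ with $p\ge s^2$ and $n$ arbitrary. Fix any set of at most $s^{k-1-\nu}p$ design entries. Let $f$ be a polynomial of degree at most $s^{\nu/(4k)}$ in these entries, whose coefficients are arbitrary functions of the responses. If $f$ has variance at most one under both laws, then $\mathbb E_1f-\mathbb E_0f\to0$.*

For links that are even in $Z$, this gives a dichotomy. If $\mathbb E[Z^2\mid Y]$ is not constant, then some bounded function of $Y$ satisfies (1.2), and Theorems 3.1 and 3.2 apply to the transformed response. Otherwise (4.1) holds with $k=4$.

## 5 Concluding Remarks

We have shown that misspecified sparse phase retrieval can be solved in time proportional to the least number of entries that any estimator must read. The algorithm still visits $s^2\log p$ or more rows, so this is consistent with the conjectured barrier on the sample size.

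We have not optimized constants. We do not know whether the term $\log(1/\rho_0)$ in (3.3) is necessary, or whether the term $\log\log s$ is necessary when $\omega=1$. Theorem 4.2 concerns detection from entries fixed in advance, and its extension to adaptive algorithms is open.

## A Proofs of Main Results

The upper bounds rely on two lemmas, which are proved in §B.

**Lemma A.1.** *Consider one call of Med or Screen, where $\xi_j$ has mean $\theta_j$ and variance at most $\sigma^2$. For each $j\in J$:*

*(i) The $j$-th entry of Med differs from $\theta_j$ by $\tau/4$ or more with probability at most $p^{-10}$.*

*(ii) If $|\theta_j|\le\tau/4$, then Screen returns $j$ with probability at most $p^{-10}$, and reads column $j$ on at most $4/3$ blocks in expectation.*

*(iii) If $|\theta_j|\ge\tau$, then Screen drops $j$ with probability at most $\tau^2/(255\theta_j^2)$.*

**Lemma A.2.** *With probability at least $0.99$ over $U_1,\dots,U_p$, there are $q_0\in\mathcal Q$ and $j^*\in J_{q_0}$ such that $b_{j^*}^2\ge q_0$, and $\|\boldsymbol b_{H\cap J_q}\|^2\ge q/4$ for all $q\in\mathcal Q$ with $q\ge q_0$.*

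Call the events of probability at most $p^{-10}$ in Lemma A.1(i) and (ii) *mistakes*. The algorithm makes at most $3|\mathcal Q|+1\le6p$ calls, and $p\ge3$. Hence the probability of a mistake in any call whose variance bound is valid is at most $6p^{-8}<0.001$.

We will also use that

$$\mathbb E|J_q|\le Aqp,\qquad\mathbb E|S\cap J_q|\le Aqs,\qquad Rs^{1+\gamma/2}\lesssim p.\tag{A.1}$$

The last bound follows from $p\geq s^{1+\gamma}$.

### A.1 Proof of Lemma 3.1

*Proof.* Suppose that the event of Lemma A.2 holds, that $j^*$ survives at scale $q_0$, and that no mistake occurs. This has probability at least $1-0.01-1/255-0.001>0.98$.

Then $\hat q\ge q_0$, which gives (3.1). Since $j_0$ survived, $b_{j_0}^2>\hat q/4>1/(32s)$. Moreover $\big||u_{j_0}|-b_{j_0}^2\big|<\hat q/16<b_{j_0}^2/4$, so the iterate is faithful.

At scale $q$ the block size is $\mathcal O(\rho_0^{-2}q^{-2})$. The number of rows is therefore $\mathcal O(Rs^2/\rho_0^2)$. Columns outside $S$ have $\theta_j=0$. By Lemma A.1(ii) and (A.1), the expected cost is at most a constant times

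$$\sum_{q\in\mathcal Q}\frac{qp+Rqs+R}{\rho_0^2q^2}\lesssim\frac{sp+Rs^2}{\rho_0^2}\lesssim\frac{sp}{\rho_0^2}.$$

Building the sets $J_q$ has expected cost $\mathcal O(p)$. □

### A.2 Proof of Theorem 3.1

*Proof.* We first allow unlimited rows and impose no budget. Call the run *sound* at a given time if the conclusion of Lemma 3.1 holds and no mistake has occurred since. We count only the calls that begin while the run is sound. In expectations, quantities belonging to other calls are set to zero.

For a faithful iterate, the products $b_j\hat b_j$ have a common sign, and

$$\tfrac12\sqrt m\le|\boldsymbol b^\top\boldsymbol v|\le2\sqrt m,\qquad\tfrac14m\le\|\boldsymbol b_T\|^2\le4m,\qquad|T|\lesssim ms.\tag{A.2}$$

**Step 1.** We show that the iterates of a sound run are faithful. Suppose that this holds at the start of stage $q$. By (A.2), we have $(\boldsymbol b^\top\boldsymbol v)^2t^2\le c_0\rho_0$. So Proposition 3.2 applies to either choice of $\xi$. The variance bound in (2.2) is then valid, and the means satisfy

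$$\tfrac14\sqrt m\,|b_j|\le|\theta_j|\le6\sqrt m\,|b_j|.\tag{A.3}$$

In the absence of mistakes, a returned column has $|\theta_j|>\frac1{32}\sqrt{m/s}$. Hence $|b_j|\ge1/(192\sqrt s)$ on all of $T'$.

It follows that the means in (2.3) have magnitude at least $\frac1{384}\sqrt{m/s}$. Therefore $u_j=\varsigma(\boldsymbol b^\top\boldsymbol v)b_j(1+e_j)$ with $|e_j|\le1/4$. The products $v_jb_j$ have a common sign, so $|\boldsymbol v^\top\boldsymbol u|=(\boldsymbol b^\top\boldsymbol v)^2(1+\bar e)$ with $|\bar e|\le1/4$. Up to a global sign, the new iterate satisfies

$$\hat b_j/b_j=(1+e_j)/\sqrt{1+\bar e}\in[1/2,2]\qquad\text{for all }j\in T'.$$

It is thus faithful and has support $T'$.

**Step 2.** We show that $m$ keeps pace with $q$. Condition on $U_1,\dots,U_p$ and on a successful initialization. Let $V_q=q/\|\boldsymbol b_T\|^2$ at the end of stage $q$ if the run is still sound, and $V_q=0$ otherwise. For the initial iterate, $V_{\hat q}\le4$.

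By (A.3), every $j\in(H\cap J_q)\setminus T$ has $|\theta_j|\ge\frac18\sqrt{m/s}$. It is therefore dropped with probability at most $1/255$. By Markov's inequality and (3.1), we have $\|\boldsymbol b_{T'}\|^2\ge q/8$ with conditional probability at least $0.99$. In any case $T'\supseteq T$. Hence

$$\mathbb EV_q\le8+0.02\,\mathbb EV_{q/2},$$

and $\mathbb EV_q\le9$ by induction. By (A.2),

$$\mathbb E(1/m)\le72/q\ \text{ at the start of stage }q,\qquad\mathbb E(1/m)\le36\ \text{ in the final step}.\tag{A.4}$$

**Step 3.** We bound the cost of the stages. Put $\bar t=\max\{1,t\}$. The block sizes in (2.2) and (2.3) are of order $s/(\rho_0^2m\bar t^2)$ and $s/(\rho_0^2m)$. Rounding up is harmless, because $|\rho|\le\sqrt2$ and the choice of $t$ give $m\bar t^2\lesssim1/\rho_0$.

Since $\mathbb P(|G|\ge t)\gtrsim e^{-t^2}\ge e^{-\ell_q}$, the stage visits $\mathcal O(Re^{\ell_q}s/(\rho_0^2m))$ rows in conditional expectation. Computing $G$ on one row costs $\mathcal O(|T|)=\mathcal O(ms)$. Columns of $J_q\setminus S$ are read on $\mathcal O(1)$ blocks in expectation, and columns of $J_q\cap S$ on at most $R$ blocks per call. The conditional expected cost of stage $q$ is thus at most a constant times

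$$\frac s{\rho_0^2}\bigg[\frac{|J_q|}{m\bar t^2}+\frac{R|S\cap J_q|}m+Rse^{\ell_q}\bigg].\tag{A.5}$$

According to which term attains the minimum defining $t$, we have

$$\frac1{m\bar t^2}\le\frac1{m\max\{1,\ell_q\}}+\min\Big\{\frac1m,\frac4{c_0\rho_0}\Big\}.$$

Insert this in (A.5), apply (A.4), and then average over $U_1,\dots,U_p$ using (A.1). The expected cost of all stages is at most a constant times

$$\frac{sp}{\rho_0^2}\sum_{q\in\mathcal Q}\Big[\frac1{1+\ell_q}+\min\Big\{1,\frac q{\rho_0}\Big\}\Big]+\frac{Rs^2}{\rho_0^2}\sum_{q\in\mathcal Q}e^{\ell_q}.\tag{A.6}$$

The numbers $\ell_q$ form an arithmetic progression that starts at $\log\omega$ and has $\mathcal O(\log s)$ terms. Consequently,

$$\sum_q\frac1{1+\ell_q}\lesssim1+\log\Big(1+\frac{\log s}{\log(e\omega)}\Big),\qquad\sum_qe^{\ell_q}\lesssim\omega s^{\gamma/4}\le s^{\gamma/2}.$$

Also $\sum_q\min\{1,q/\rho_0\}\lesssim1+\log(1/\rho_0)$. By (A.1), the quantity (A.6) is at most of the order (3.3).

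By (A.4), the expected number of rows used by the stages is at most a constant times

$$\frac{Rs}{\rho_0^2}\sum_q\frac{e^{\ell_q}}q\lesssim\frac{R\omega s^2}{\rho_0^2}.$$

**Step 4.** In the final step (2.4), the mean vector is $\boldsymbol\theta=\varsigma(\boldsymbol b^\top\boldsymbol v)\boldsymbol b$. It is parallel to $\boldsymbol\beta^*$, and $\|\boldsymbol\theta\|\ge\sqrt m/2$.

In the absence of mistakes, $\widehat T\subseteq S$. The coordinates that lie in $\widehat T$ or have $|\theta_j|<\tau$ then contribute at most $s\tau^2$ to $\|\boldsymbol u-\boldsymbol\theta\|^2$. By Lemma A.1(iii), the remaining coordinates contribute at most $s\tau^2/255$ in expectation. Their contribution is therefore at most $s\tau^2$ with probability at least $0.99$. In that case

$$\mathrm{dist}(\widehat{\boldsymbol\beta},\boldsymbol\beta^*)\le\frac{2\|\boldsymbol u-\boldsymbol\theta\|}{\|\boldsymbol\theta\|}\le\frac{4\sqrt{2s}\,\tau}{\sqrt m}\le\delta.$$

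The block size is $\mathcal O(s/(\rho_0^2\delta^2m))$. By (A.4), this step uses $\mathcal O(Rs/(\rho_0\delta)^2)$ rows in expectation. Its expected cost is $\mathcal O((p+Rs)s/(\rho_0\delta)^2)=\mathcal O(sp/(\rho_0\delta)^2)$.

Finally, choose $C$ large. By Markov's inequality, the counted rows exceed $n$ with probability at most $0.01$, and the counted cost reaches (3.3) with probability at most $0.01$. The total failure probability is at most $0.02+0.001+0.01+0.02<0.1$. □

### A.3 Proof of Theorem 3.2

*Proof.* Modify the algorithm in two ways. Always take $\xi=F$. Let Screen return the columns whose entry in $\mathrm{Med}(J,\xi,\tau)$ has magnitude at least $\tau/2$.

In the absence of mistakes, this version returns every column with $|\theta_j|\ge\tau$ and none with $|\theta_j|\le\tau/4$. The accuracy arguments in §A.1 and in Steps 1 and 4 of §A.2 therefore still apply. No column of $H\cap J_q$ is dropped, so (3.1) and (A.2) give $m\ge q/32$ at the start of stage $q$, and $m\ge1/16$ in the final step. The sets $J_q$ are nested, so stage $q$ touches only columns of $J_q$.

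For each $q\in\mathcal Q$, reserve in advance $n_q\asymp Rs/(\rho_0^2q)$ rows, to be read on the columns $J_q$. These suffice for stage $q$. They also suffice for the initialization at scale $q$, because $q^{-2}\le8s/q$. Reserve another $\mathcal O(Rs/(\rho_0\delta)^2)$ complete rows for the final step.

The total number of rows obeys (3.2). The expected cost is at most a constant times

$$\sum_qn_q\,qp+\frac{Rsp}{\rho_0^2\delta^2}\lesssim\frac{Rsp}{\rho_0^2}\big(\log s+\delta^{-2}\big).$$

Abort at the outset if the pattern is more than 100 times its expected size. This adds at most $0.01$ to the failure probability. □

### A.4 Proof of Theorem 4.1

*Proof.* Let $\vartheta=\sqrt e\,\rho_0\le1/2$, and let $Y=\mathrm{sign}(\epsilon-\vartheta\cos Z)$ with $\epsilon$ uniform on $[-1,1]$. Then $\mathbb P(Y=y\mid Z)=(1-y\vartheta\cos Z)/2$ and $\rho=\vartheta e^{-1/2}=\rho_0$.

Put $r=s-1$. Inside $\{2,\dots,p\}$, take $r$ disjoint groups of $K=\lfloor(p-1)/r\rfloor\ge10$ columns. Draw $I_l$ uniformly from group $l$, independently over $l$, and set

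$$\boldsymbol\beta^*=\sqrt{1-r\eta^2}\,\boldsymbol e_1+\eta\sum_{l=1}^r\boldsymbol e_{I_l},\qquad\eta^2=16\delta^2/r.$$

Let $\hat I_l$ maximize $|\widehat\beta_j|$ over group $l$. A group with $\hat I_l\ne I_l$ contributes at least $\eta^2/2$ to the squared error, for either global sign. An error of at most $\delta$ thus allows at most $r/8$ wrong groups, and

$$\frac1r\sum_l\mathbb P(\hat I_l=I_l)\ge\frac23\cdot\frac78=\frac7{12}.\tag{A.7}$$

Fix $l$, and condition on the other indices and on the algorithm's internal randomness. Reveal all responses and all entries outside group $l$. Let $P_j$ be the law of the data when $I_l=j$. Let $P_0$ be the law obtained when $X_{I_l}$ is replaced in $Z$ by an unobserved, independent standard normal variable.

The revealed data have the same law under $P_0$ and every $P_j$. Given these data, the entries in group $l$ are independent. They are all standard normal, except that under $P_j$ an entry of column $j$ has density proportional to

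$$e^{-x^2/2}\psi(x),\qquad\psi(x)=1-y\vartheta\cos(z_0+\eta x).$$

Here $y$ and $z_0$ are determined by the revealed part of the row.

The function $\log\psi$ is $2\vartheta\eta$-Lipschitz. Hence the Kullback–Leibler divergence between this law and $N(0,1)$ is at most $2\vartheta^2\eta^2$ in both directions. One direction is the Gaussian concentration bound $\log\mathbb E\psi-\mathbb E\log\psi\le(2\vartheta\eta)^2/2$. The other is the Gaussian logarithmic Sobolev inequality.

*Adaptive algorithms.* Put $\bar N=10N/r$. In any run, at most $r/10$ groups receive more than $\bar N$ reads. Stop the algorithm just before it exceeds $\bar N$ reads in group $l$, and let $N_j$ count its reads in column $j$.

By the chain rule, the stopped transcripts satisfy $\mathrm{KL}(P_0\|P_j)\le2\vartheta^2\eta^2E_0N_j$. Also $\sum_jN_j\le\bar N$. The inequalities of Pinsker and Jensen give

$$\frac1K\sum_jP_j(\hat I_l=j,\text{ not stopped})\le\frac1K+\sqrt{\vartheta^2\eta^2\bar N/K}.$$

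Averaging over $l$ and using (A.7), we get $7/12\le1/5+\sqrt{\vartheta^2\eta^2\bar N/K}$. So $N\ge rK/(70\vartheta^2\eta^2)$. The first claim follows, since $r\ge s/2$ and $rK\ge p/2$.

*Nonadaptive algorithms.* Suppose that $N^{(l)}$ entries of group $l$ are read. The conditional mutual information between $I_l$ and the data is at most

$$\frac1K\sum_j\mathrm{KL}(P_j\|P_0)\le2\vartheta^2\eta^2N^{(l)}/K.$$

Fano's inequality and (A.7) give

$$\frac7{12}\le\frac{2\vartheta^2\eta^2N}{rK\log K}+\frac{\log2}{\log10}.$$

Since $K^2\ge p/s$, the second claim follows. □

### A.5 Proof of Theorem 4.2

*Proof.* Let $\Delta=\lfloor s^{\nu/(4k)}\rfloor$, and let $A_i$ be the set of columns read in row $i$. Call a column *busy* if it is read more than $s^{k-\nu/2}$ times. There are at most $ps^{-1-\nu/2}$ busy columns, so $S$ contains one with probability $\pi\le s^{-\nu/2}$.

Let $\mathbb P_1'$ be $\mathbb P_1$ conditioned on $S$ containing no busy column. By Cauchy–Schwarz, $|\mathbb E_1f-\mathbb E_1'f|\le\sqrt\pi/(1-\pi)\to0$. It remains to compare $\mathbb P_1'$ with $\mathbb P_0$.

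Let $\mathsf h_\alpha$ denote the orthonormal Hermite polynomials. For a multi-index $\alpha$ with $|\alpha|=l$, their generating function gives

$$\mathbb E[\mathsf h_\alpha(\boldsymbol X)\mid Y,\boldsymbol\beta^*]=\sqrt{l!/\alpha!}\,(\boldsymbol\beta^*)^\alpha\zeta_l(Y),\qquad\zeta_l(Y)=\mathbb E[\mathsf h_l(Z)\mid Y].$$

We have $\mathbb E\zeta_l^2\le1$, and $\zeta_l=0$ for $1\le l<k$. The law of the responses does not depend on $\boldsymbol\beta^*$.

Expand $f$ in the Hermite basis of the entries that are read. Cauchy–Schwarz and the multinomial theorem yield

$$(\mathbb E_1'f-\mathbb E_0f)^2\le\mathbb E\sum_{0<l_1+\dots+l_n\le\Delta}\ \prod_{i=1}^n(\mathbb E\zeta_{l_i}^2)\,r_i^{l_i}\le\sum_{d=1}^\Delta\mathbb E\Big(\Delta\sum_ir_i^k\Big)^d.$$

Here $r_i=|O\cap A_i|/s\le1$, where $O$ is the intersection of two independent supports drawn from $\mathbb P_1'$. The index $d$ counts the rows with $l_i\neq0$.

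No column of $O$ is busy, so

$$\sum_ir_i^k\le\frac{|O|^{k-1}}{s^k}\sum_i|O\cap A_i|\le|O|^ks^{-\nu/2}.$$

The two supports are uniform $s$-subsets of at least $p/2$ columns. Hoeffding's comparison with sampling with replacement gives $\mathbb Ee^{|O|}\le\exp(2(e-1)s^2/p)\le e^4$. Thus $\mathbb E|O|^{kd}\le e^4(kd)!\le e^4(k\Delta)^{kd}$, and

$$(\mathbb E_1'f-\mathbb E_0f)^2\le e^4\sum_{d\ge1}\big(k^k\Delta^{k+1}s^{-\nu/2}\big)^d.$$

This tends to zero because $\Delta^{k+1}\le s^{\nu/3}$. □

## B Proofs of Auxiliary Results

### B.1 Proof of Proposition 3.2

*Proof.* (i) The means follow from (2.1). By Cauchy–Schwarz,

$$\rho_0^2\,\mathbb EF_j^2\le\|GX_j-v_j\|_{L^4}^2\le(105^{1/4}+1)^2\le18.$$

The statistic $D_j$ is the case $\boldsymbol v=\boldsymbol e_j$.

(ii) Put $a=\boldsymbol v^\top\boldsymbol\beta^*$ and $w=\sqrt{1-a^2}$. Since $\|\boldsymbol b\|\ge1$, we have $a^2t^2\le c_0\rho_0\le1/4$. Write $Z=aG+wW$, where $W$ is standard normal and independent of $G$. For $u\in\mathbb R$, let

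$$Y_u=h(u+wW,\epsilon),\qquad\Psi(u)=\mathbb EY_u.$$

The likelihood ratio $L_u$ of $N(u,w^2)$ with respect to $N(0,1)$ satisfies

$$\mathbb EL_u(Z)^4=w^{-3}(4-3w^2)^{-1/2}\exp\Big(\frac{6u^2}{4-3w^2}\Big)\le2e^{6u^2}.$$

By Hölder's inequality, $\mathbb E|Y_u|^3=\mathbb E[|Y|^3L_u(Z)]\lesssim e^{3u^2/2}$. Differentiating the Gaussian density gives $\Psi^{(l)}(u)=w^{-l}\mathbb E[Y_u\mathrm{He}_l(W)]$. Hence

$$\|Y_u\|_{L^3}\lesssim e^{u^2/2},\qquad|\Psi^{(l)}(u)|\lesssim e^{u^2/2}\quad\text{for }l\le4.\tag{B.1}$$

Differentiate the identity $\mathbb E\Psi(x+aG)=\mathbb Eh(x+Z,\epsilon)$ twice at $x=0$. This gives $\mathbb E\Psi''(aG)=\mathbb E[Y(Z^2-1)]=\rho$. Taylor's theorem and (B.1) then yield

$$\Psi''(0)=\rho+\mathcal O(a^2),\qquad\frac{\Psi'(u)-\Psi'(-u)}2=u\Psi''(0)+\mathcal O\big(|u|^3e^{u^2/2}\big).\tag{B.2}$$

Let $\mathbb E_t$ denote expectation given $|G|\ge t$. The function $x\mapsto e^{x^2/2}\mathbb P(|G|\ge x)$ decreases on $[0,\infty)$. So, given $|G|\ge t$, the variable $(G^2-t^2)/2$ is stochastically dominated by a standard exponential variable. Since $t\ge1$ and $a^2t^2\le1/4$, it follows that

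$$t\le\mathbb E_t|G|\le\sqrt3\,t,\qquad\mathbb E_te^{a^2G^2}\lesssim1,\qquad\mathbb E_t\big[|G|^3e^{a^2G^2}\big]\lesssim t^3.\tag{B.3}$$

For $j\notin\mathrm{supp}(\boldsymbol v)$, we have $\mathbb E[X_j\mid G,W]=\beta_j^*W/w$. Therefore $\mathbb E[YX_j\mid G]=\beta_j^*\Psi'(aG)$. By the symmetry of $G$, (B.2) and (B.3),

$$\mathbb E_tF_j^t=\frac{\beta_j^*}{\rho_0t}\Big[\rho a\,\mathbb E_t|G|+\mathcal O(|a|^3t^3)\Big]=\varsigma(\boldsymbol b^\top\boldsymbol v)\,b_j\bigg[\frac{\mathbb E_t|G|}t+\mathcal O\Big(\frac{a^2t^2}{|\rho|}\Big)\bigg].$$

The last bracket does not depend on $j$. Since $a^2t^2/|\rho|\le c_0$, it lies in $[1/2,3]$ when $c_0$ is small enough.

Finally, $X_j$ is independent of $G$. Hölder's inequality and (B.1) give

$$\mathbb E[Y^2X_j^2\mid G]\le\mathbb E\big[|Y|^3\mid G\big]^{2/3}(\mathbb EX_j^6)^{1/3}\lesssim e^{a^2G^2}.$$

The second moment bound now follows from (B.3). □

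### B.2 Proof of Lemma A.1

*Proof.* By Chebyshev's inequality, a block mean deviates from $\theta_j$ by at least $x$ with probability at most $\tau^2/(1024x^2)$. Call the block *bad* if the deviation is at least $\tau/4$, which has probability at most $1/64$. Among $r$ blocks, at least half are bad with probability at most $2^r64^{-r/2}=4^{-r}$. Since $4^{-R}\le p^{-10}$, this proves (i).

If $|\theta_j|\le\tau/4$, only bad blocks vote $+1$. So $j$ survives $r$ blocks with probability at most $4^{-r}$, which proves (ii).

If $|\theta_j|\ge\tau$, a vote of $-1$ requires a deviation of at least $|\theta_j|/2$. This has probability $\pi\le\tau^2/(256\theta_j^2)\le1/256$. The total vote is a random walk, and it ever reaches $-1$ with probability $\pi/(1-\pi)$. This proves (iii). □

### B.3 Proof of Lemma A.2

*Proof.* The coordinates outside $H$ have total squared mass at most $1/4$, so $\|\boldsymbol b_H\|^2\ge3/4$. Choose a weighted median $\lambda$ such that both

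$$H^+=\{j\in H:b_j^2\ge\lambda\}\quad\text{and}\quad H^-=\{j\in H:b_j^2\le\lambda\}$$

have squared mass at least $3/8$. The set $H^+$ will supply $j^*$, and $H^-$ will supply the mass at the later scales.

For $j\in H^+$, let $q(j)$ be the largest element of $\mathcal Q$ not exceeding $b_j^2$. Either $q(j)=1$ or $q(j)>b_j^2/2$. In both cases, $\mathbb P(j\notin J_{q(j)})\le e^{-Ab_j^2/2}$. With probability at least $1-e^{-3A/16}$, some $j^*\in H^+$ therefore lies in $J_{q(j^*)}$. Put $q_0=q(j^*)$, so that $q_0=1$ or $q_0>\lambda/2$.

If $Aq\ge1$, then $J_q=[p]$ and the mass bound holds. Otherwise, let $q>\lambda/2$. The variable $\|\boldsymbol b_{H^-\cap J_q}\|^2$ has mean $\mu\ge3Aq/8$ and variance at most $\lambda\mu$. By Chebyshev's inequality, it falls below $\mu/2$ with probability at most $32\lambda/(3Aq)$. Note that $\mu/2\ge q/4$.

Summing over the dyadic scales $q>\lambda/2$, the total failure probability is at most $128/(3A)+e^{-3A/16}<0.01$. □

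## References

Andoni, A., Krauthgamer, R. and Onak, K. (2011). Streaming algorithms via precision sampling. *FOCS*.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*.

Cai, J.-F., Long, Y., Wen, R. and Ying, J. (2023). A fast and provable algorithm for sparse phase retrieval. arXiv:2309.02046.

Cai, T. T., Li, X. and Ma, Z. (2016). Optimal rates of convergence for noisy sparse phase retrieval via thresholded Wirtinger flow. *Annals of Statistics* 44.

Castro, R. (2014). Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli* 20.

Cesa-Bianchi, N., Shalev-Shwartz, S. and Shamir, O. (2011). Efficient learning with partially observed attributes. *Journal of Machine Learning Research* 12.

Chen, S., Wu, B., Lu, M., Yang, Z. and Wang, T. (2026). Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.

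Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.

Haupt, J., Castro, R. and Nowak, R. (2011). Distilled sensing: Adaptive sampling for sparse detection and estimation. *IEEE Transactions on Information Theory* 57.

Jagatap, G. and Hegde, C. (2019). Sample-efficient algorithms for recovering structured signals from magnitude-only measurements. *IEEE Transactions on Information Theory* 65.

Li, Y. and Nakos, V. (2017). Sublinear-time algorithms for compressive phase retrieval. arXiv:1709.02917.

Malloy, M. and Nowak, R. (2014). Sequential testing for sparse recovery. *IEEE Transactions on Information Theory* 60.

Mardia, J., Asi, H. and Chandrasekher, K. A. (2020). Finding planted cliques in sublinear time. arXiv:2004.12002.

Mardia, J., Verchand, K. A. and Wein, A. S. (2024). Low-degree phase transitions for detecting a planted clique in sublinear time. arXiv:2402.05451.

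Murata, T. and Suzuki, T. (2018). Sample efficient stochastic gradient iterative hard thresholding method for stochastic sparse linear regression with limited attribute observation. arXiv:1809.01765.

Neykov, M., Wang, Z. and Liu, H. (2016). Agnostic estimation for misspecified phase retrieval models. *NeurIPS*.

Tan, Y. S. (2017). Sparse phase retrieval via sparse PCA despite model misspecification: A simplified and extended analysis. arXiv:1712.04106.

Wang, H., Yang, M. and Stufken, J. (2019). Information-based optimal subdata selection for big data linear regression. *Journal of the American Statistical Association* 114.

Wu, F. and Rebeschini, P. (2021). Hadamard Wirtinger flow for sparse phase retrieval. *AISTATS*.

Xu, M., Zhang, Y. and Wang, J. (2025). Achieving optimal sample complexity for a broader class of signals in sparse phase retrieval. arXiv:2503.01335.

Yang, Z., Yang, L. F., Fang, E. X., Zhao, T., Wang, Z. and Neykov, M. (2017). Misspecified nonconvex statistical optimization for phase retrieval. arXiv:1712.06245.
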